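# A short proof of a corrected convergence theorem for multiple-set split feasibility problems with total asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Chang, Cho and Kim stated a convergence theorem for a cyclic algorithm solving the multiple-set split feasibility problem for $N$ pairs of total asymptotically strict pseudocontractions in Hilbert spaces. Two examples on the real line show that the printed statement is false. We make two corrections: the step sizes are kept away from their upper bound, and step $n$ uses the power $\lceil n/N\rceil$ instead of $n$. We then give a short, self-contained proof of both original conclusions, namely weak convergence to a solution, and strong convergence if one mapping on the first space is semi-compact. As in the original, the problem is solvable, the error sequences are summable, the gauge grows at most quadratically, and the iteration is well defined. The uniform Lipschitz hypothesis is weakened to continuity. With the step-size correction alone, the same proof gives weak convergence to a point of an explicit set, which may be larger than the solution set.

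**AMS Subject Classification:** 47H09; 47J25.

**Keywords:** multiple-set split feasibility problem, total asymptotically strict pseudocontraction, cyclic algorithm, weak convergence

## 1. Introduction and preliminaries

All Hilbert spaces below are real. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $F(U)$ for the set of fixed points of $U$. Let $D$ be a nonempty closed convex subset of a Hilbert space.

Strict pseudocontractions go back to Browder and Petryshyn [2], and their asymptotic version was studied by Kim and Xu [3]. The following wider class comes from Yang, Chang, Cho and Kim [1].

**Definition 1.1** Let $c\in[0,1)$, let $\{\mu_m\}$ and $\{\xi_m\}$ be nonnegative null sequences, and let $\phi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\phi(0)=0$. We call $U:D\to D$ a *$(c,\{\mu_m\},\{\xi_m\},\phi)$-total asymptotically strict pseudocontraction* if, for all $x,y\in D$ and $m\ge1$,

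$$\|U^mx-U^my\|^2\le\|x-y\|^2+c\|(I-U^m)x-(I-U^m)y\|^2+\mu_m\phi(\|x-y\|)+\xi_m. \tag{1.1}$$

A mapping $U:D\to D$ is *semi-compact* if every bounded sequence $\{v_k\}\subset D$ with $v_k-Uv_k\to0$ has a norm convergent subsequence.

The split feasibility problem is due to Censor and Elfving [4]. The version treated in [1] involves a bounded linear operator $A:H_1\to H_2$ between Hilbert spaces, self-mappings $S_1,\dots,S_N$ of a set $G\subset H_1$, and self-mappings $T_1,\dots,T_N$ of a set $\tilde G\subset H_2$. It asks for a point of

$$\Gamma=\Big\{p\in\bigcap_{i=1}^NF(S_i):\ Ap\in\bigcap_{i=1}^NF(T_i)\Big\}. \tag{1.2}$$

Extend the indices periodically, so that $S_{n+N}=S_n$ and $T_{n+N}=T_n$. Given positive integers $e(n)$ and $x_1\in G$, consider the following variant of Moudafi's algorithm [5]:

$$u_n=x_n+\gamma A^*(T_n^{e(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_n^{e(n)}u_n. \tag{1.3}$$

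Theorem 2.1 of [1] takes $e(n)=n$ and uniformly Lipschitzian mappings satisfying (1.1), with $c=\beta$ for the $S_i$ and $c=\kappa$ for the $T_i$. Its other assumptions are $\Gamma\ne\emptyset$, the summability and growth conditions in item 3 of Section 2, $0<\gamma<(1-\kappa)/\|A\|^2$, and $\alpha_n\in(\delta,1-\beta)$ for some $\delta>0$. It asserts that $\{x_n\}$ converges weakly to a point of $\Gamma$, and strongly if some $S_j$ is semi-compact. This statement fails for two independent reasons.

**Example 1.2** Take $H_1=H_2=G=\tilde G=\mathbb R$, $A=T_i=I$, $\beta=\kappa=\mu_m=\xi_m=0$, $\phi(t)=t^2$, $\gamma=1/2$, $\delta=1/4$, $x_1=1$ and $e(n)=n$. In both cases below the mappings are semi-compact isometries, $\Gamma=\{0\}$, and every hypothesis of [1, Theorem 2.1] holds.

(a) Let $N=1$, $S_1=-I$ and $\alpha_n=1-4^{-n}$. Then $x_{n+1}=x_n$ for even $n$, and $x_{n+1}=-(1-2\cdot4^{-n})x_n$ for odd $n$. So $|x_n|$ has a positive limit while $x_n$ changes sign infinitely often, and $\{x_n\}$ diverges.

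(b) Let $N=2$, $S_1=I$, $S_2=-I$ and $\alpha_n=1/2$. Then $S_n^n=I$ for every $n$, so $x_n=1\notin\Gamma$ for every $n$.

Case (a) contradicts formula (2.11) of [1], whose derivation needs $\alpha_n$ to stay away from $1-\beta$. Case (b) contradicts step (3) of that proof, where the residual of $S_j$ at the preceding iterate is replaced by the residual of $S_{j-1}$.

We therefore require $\sup_n\alpha_n<1-\beta$, as in [3], and take $e(n)=\lceil n/N\rceil$, as in the cyclic schemes of Sun [6] and Osilike and Shehu [7]. For $N=1$ the second change does nothing. With these corrections we prove both conclusions of [1], assuming continuity in place of the uniform Lipschitz condition. The proof also covers $e(n)=n$, with the conclusions described in Remark 2.2.

The usual route to such theorems has two stages. Following Schu [8], one first uses a Lipschitz bound to pass from $U^ky_k-y_k\to0$ to $Uy_k-y_k\to0$. One then invokes a separately proved demiclosedness principle, as in [1, 3]. Sahu, Xu and Yao [9] follow this route for uniformly continuous mappings. Other results close to [1] are in [10, 11].

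Our simplification is to work at the points $v_k=U^ky_k$ instead of $y_k$. The exact identity

$$(I-U^m)v_k=(I-U^{k+m})y_k-(I-U^k)y_k$$

expresses every fixed-power residual at $v_k$ through high powers of $U$, which (1.1) already controls. Both stages then reduce to substitutions in a single inequality.

The remaining ingredients are standard. That inequality is the approximate form of the cocoercivity of $I-U$ for a strict pseudocontraction [2] (see also [12, Propositions 2.2 and 2.3]), and its special case $y\in F(U)$ corresponds to [1, (1.10)]. The distance estimate in Section 2 follows [1, 5], the passage through $U^mz\to z$ appears in [1, 3], and the uniqueness of the weak cluster point is Opial's argument [13]. Everything needed is proved below.

**Proposition 1.3** Suppose that $U$ satisfies (1.1), and that there are $M,M^*>0$ with $\phi(t)\le M^*t^2$ for $t\ge M$. Put $R_m=I-U^m$ and $\varepsilon_m=(\phi(M)+M^*)\mu_m+\xi_m$. Then, for all $x,y\in D$ and $m\ge1$,

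$$(1-c)\|R_mx-R_my\|^2\le2\langle R_mx-R_my,\,x-y\rangle+\varepsilon_m(1+\|x-y\|^2). \tag{1.4}$$

*Proof* In (1.1), expand the square of $U^mx-U^my=(x-y)-(R_mx-R_my)$ and use $\phi(t)\le\phi(M)+M^*t^2$ for $t\ge0$. ∎

The corrected algorithm needs only the case $a=d=1$ of the next lemma. The general case covers the original exponents as well.

**Lemma 1.4** Let $U:D\to D$ be continuous and satisfy (1.4) with $c<1$ and $\varepsilon_m\to0$. Let $m_k=a+kd$ for $k\ge0$, where $a,d$ are positive integers. Suppose that $\{y_k\}\subset D$ is bounded, $y_{k+1}-y_k\to0$ and $R_{m_k}y_k\to0$. Put $v_k=U^{m_k}y_k$, so that $v_k-y_k\to0$. Then:

(a) $R_{\ell d}v_k\to0$ as $k\to\infty$, for each $\ell\ge1$;

(b) every weak cluster point $z$ of $\{y_k\}$ satisfies $U^dz=U^az=z$.

*Proof* (a) Put $w_k=R_{m_{k+\ell}}y_k-R_{m_{k+\ell}}y_{k+\ell}$. Since $y_k-y_{k+\ell}\to0$, inequality (1.4) gives $(1-c)\|w_k\|^2\le o(1)\|w_k\|+o(1)$, so $w_k\to0$. Hence

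$$R_{\ell d}v_k=U^{m_k}y_k-U^{m_{k+\ell}}y_k=w_k+R_{m_{k+\ell}}y_{k+\ell}-R_{m_k}y_k\to0.$$

(b) The set $D$ is weakly closed, so $z\in D$. Apply (1.4) to $v_k$ and $z$ with exponent $\ell d$, and let $k\to\infty$ along a subsequence on which $y_k\rightharpoonup z$. The inner product tends to zero, because its first entry converges in norm by (a) and its second entry converges weakly to zero. Thus

$$(1-c)\|z-U^{\ell d}z\|^2\le\varepsilon_{\ell d}\Big(1+\sup_k\|v_k-z\|^2\Big).$$

So $U^{\ell d}z\to z$ as $\ell\to\infty$, and continuity gives $U^dz=\lim_\ell U^{(\ell+1)d}z=z$.

It follows that $R_{m_k}z=R_az$ for all $k$. Applying (1.4) to $y_k$ and $z$ with exponent $m_k$, along the same subsequence, gives $(1-c)\|R_az\|^2\le0$ in the limit. ∎

## 2. Multiple-set split feasibility problem

We work under the following conditions.

1. $A:H_1\to H_2$ is a bounded linear operator between Hilbert spaces, and $G\subset H_1$, $\tilde G\subset H_2$ are nonempty, closed and convex.
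2. For $i=1,\dots,N$, the mappings $S_i:G\to G$ and $T_i:\tilde G\to\tilde G$ are continuous total asymptotically strict pseudocontractions, with data $(\beta,\{\mu_m\},\{\xi_m\},\phi)$ and $(\kappa,\{\mu_m\},\{\xi_m\},\phi)$ respectively.
3. $\sum\mu_m<\infty$ and $\sum\xi_m<\infty$, and there are $M,M^*>0$ with $\phi(t)\le M^*t^2$ for $t\ge M$.
4. $\gamma>0$, $\gamma\|A\|^2<1-\kappa$, and $0<\inf_n\alpha_n\le\sup_n\alpha_n<1-\beta$.
5. The exponents $e(n)$ are positive integers with $e(n+N)=e(n)+d$ for a fixed integer $d\ge1$.

If the mappings come with different data, condition 2 is obtained by taking maxima, as in [1]. Condition 5 holds with $d=1$ for $e(n)=\lceil n/N\rceil$, and with $d=N$ for $e(n)=n$.

For (1.3) to define a sequence, one needs $Ax_n\in\tilde G$ and $u_n\in G$ at every step. This is tacit in [1], and it is automatic when $G=H_1$ and $\tilde G=H_2$. Put

$$\Gamma_e=\{p\in G\cap A^{-1}(\tilde G):\ S_n^{e(n)}p=p\ \text{ and }\ T_n^{e(n)}Ap=Ap\ \text{ for all }n\ge1\}.$$

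Clearly $\Gamma\subset\Gamma_e$. Equality holds for $e(n)=\lceil n/N\rceil$, because then $e(1)=\dots=e(N)=1$.

**Theorem 2.1** Assume conditions 1–5 and $\Gamma\ne\emptyset$, and let $\{x_n\}$, $\{u_n\}$ be sequences defined by (1.3).

(I) Both sequences converge weakly to the same point $x^*\in\Gamma_e$.

(II) If $S_j^d$ is semi-compact for some $j$, both converge to $x^*$ in norm.

In particular, for $e(n)=\lceil n/N\rceil$ both sequences converge weakly to a point of $\Gamma$, and they converge in norm if some $S_j$ is semi-compact.

**The proof of conclusion (I)**

**(1) Distances to points of $\Gamma_e$ converge, and the residuals vanish.**

Write $t_n=(I-T_n^{e(n)})Ax_n$ and $s_n=(I-S_n^{e(n)})u_n$, so that

$$u_n=x_n-\gamma A^*t_n,\qquad x_{n+1}=u_n-\alpha_ns_n.$$

Fix $p\in\Gamma_e$. Put $E(x)=1+\|x-p\|^2$ and $q_n=1+(1+\gamma)\varepsilon_{e(n)}$, with $\varepsilon_m$ as in Proposition 1.3. By condition 4, some $b>0$ is a lower bound for $\gamma(1-\kappa-\gamma\|A\|^2)$ and for all the numbers $\alpha_n(1-\beta-\alpha_n)$.

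Inequality (1.4) for $T_n$ at the points $Ax_n$ and $Ap$, together with $\gamma\|A\|^2<1$, gives

$$\begin{aligned}E(u_n)&=E(x_n)-2\gamma\langle t_n,Ax_n-Ap\rangle+\gamma^2\|A^*t_n\|^2\\&\le E(x_n)-b\|t_n\|^2+\gamma\varepsilon_{e(n)}(1+\|A\|^2\|x_n-p\|^2)\\&\le q_nE(x_n)-b\|t_n\|^2.\end{aligned}$$

Likewise, (1.4) for $S_n$ at $u_n$ and $p$ gives

$$E(x_{n+1})=E(u_n)-2\alpha_n\langle s_n,u_n-p\rangle+\alpha_n^2\|s_n\|^2\le q_nE(u_n)-b\|s_n\|^2.$$

Since $q_n\ge1$, we obtain

$$E(x_{n+1})+b(\|s_n\|^2+\|t_n\|^2)\le q_n^2E(x_n). \tag{2.1}$$

Each integer occurs at most $N$ times among the $e(n)$, so $\sum_n\varepsilon_{e(n)}<\infty$. The products $P_n=\prod_{r\ge n}q_r^2$ are therefore finite and tend to $1$. By (2.1), $P_nE(x_n)$ is nonincreasing, so

$$\lim_{n\to\infty}\|x_n-p\|\ \text{ exists for every }p\in\Gamma_e. \tag{2.2}$$

As $\Gamma_e\ne\emptyset$, the sequence $\{x_n\}$ is bounded, and (2.1) forces $s_n\to0$ and $t_n\to0$. Consequently

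$$u_n-x_n\to0,\qquad x_{n+1}-x_n\to0. \tag{2.3}$$

**(2) Every weak cluster point $z$ of $\{x_n\}$ belongs to $\Gamma_e$.**

Fix $i\in\{1,\dots,N\}$ and note that $e(i+kN)=e(i)+kd$. By step (1), Lemma 1.4 applies with $a=e(i)$ to each of the pairs

$$(U,y_k)=(S_i,\,u_{i+kN})\qquad\text{and}\qquad(U,y_k)=(T_i,\,Ax_{i+kN}).$$

Every index $n$ lies within distance $N$ of an index $i+kN$. So, by (2.3), $z$ is a weak cluster point of the first sequence and $Az$ is one of the second. Lemma 1.4(b) shows that $S_i^{e(i)+kd}$ fixes $z$ and $T_i^{e(i)+kd}$ fixes $Az$ for all $k\ge0$. Since $i$ was arbitrary, $z\in\Gamma_e$.

**(3) There is only one weak cluster point.**

Let $z,z'$ be weak cluster points of $\{x_n\}$. By step (2) and (2.2), the sequence

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $\{x_n\}$ thus converges weakly to some $x^*\in\Gamma_e$, and so does $\{u_n\}$ by (2.3).

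**The proof of conclusion (II)**

Take the points $v_k$ of Lemma 1.4 for the pair $(S_j,u_{j+kN})$. They are bounded, and $v_k-S_j^dv_k\to0$ by part (a) of the lemma, so a subsequence converges in norm. Since $v_k-x_{j+kN}\to0$, a subsequence of $\{x_n\}$ converges in norm, necessarily to $x^*$. Now (2.2) gives $x_n\to x^*$, and (2.3) gives $u_n\to x^*$. ∎

**Remark 2.2** Consider the original exponents $e(n)=n$. A point is fixed by all the powers $U^{i+kN}$, $k\ge0$, exactly when it is periodic with least period dividing $\gcd(i,N)$. Hence

$$\Gamma_e=\Big\{p\in\bigcap_{i=1}^NF\big(S_i^{\gcd(i,N)}\big):\ Ap\in\bigcap_{i=1}^NF\big(T_i^{\gcd(i,N)}\big)\Big\}.$$

The iteration is constant when started in $\Gamma_e$. So, under conditions 1–4 and $\Gamma\neq\emptyset$, conclusion (I) of [1] holds for all admissible starting points if and only if $\Gamma_e=\Gamma$. This is the case if $N=1$, or if the mappings have no periodic points other than fixed points.

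For these exponents, our conclusion (II) assumes that $S_j^N$ is semi-compact. When $N\ge2$, we do not decide whether semi-compactness of $S_j$ itself gives norm convergence to a point of $\Gamma_e$. Example 1.2(b) shows that it does not give convergence to a point of $\Gamma$.

**Remark 2.3** Example 1.2 shows that neither correction can simply be omitted: case (a) already has $e(n)=\lceil n/N\rceil$, and case (b) already satisfies condition 4. With both in place, Theorem 2.1 gives the full conclusions of [1, Theorem 2.1] under a weaker regularity assumption. Lemma 1.4 replaces the Lipschitz estimates in step (3) of that proof, its demiclosedness principle [1, Proposition 1.7], and the supporting identity [1, Lemma 1.6]. Continuity is used only once, to pass from $U^{\ell d}z\to z$ to $U^dz=z$.
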